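\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bR}{\mathbf R}
\newcommand{\tE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{When the Markowitz portfolio buys rough and sells smooth\\ in multivariate rough Stein--Stein models}
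\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abi Jaber, Miller and Pham observed numerically that a continuous-time Markowitz investor buys the rougher of two positively correlated stocks and shorts the smoother one. We prove results of this kind in their rough Stein--Stein model, for equicorrelated stocks with leverage $-b<0$ that differ only by their Hurst index. Take $n$ rough and $n$ smooth stocks with correlation $\rho>0$. If $b^2(2+(n-1)\rho)>1$ and the vol-of-vol exceeds an explicit level, the initial portfolio is long the rough stocks. It is short the smooth ones exactly when the horizon lies between a switching horizon and the critical horizon at which the Sharpe ratio becomes infinite. The condition on $b$ is sharp up to a factor two, and for small vol-of-vol the trade is reversed near the critical horizon. With a fixed number $J\ge2$ of Hurst classes of size $n\to\infty$, and any $b,\rho>0$, the critical horizon is equivalent to an explicit multiple of $n^{-1/(2H_{\min}+1)}$. At any fixed fraction of it, the expected risk exposures at intermediate dates form an asymptotically market neutral portfolio, strictly sorted by roughness. Finally, for uncorrelated stocks with $b<1/\sqrt2$ and $H<1/2$, the long-horizon demand does not depend on $H$, and its first correction favors the smoother stock.
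\end{abstract}

\section{Introduction}

Volatility is rough \citep{GJR}, and some stocks have rougher volatility than others. \citet{GH} found that buying the roughest stocks and shorting the smoothest ones was profitable in backtests. It is natural to ask whether an optimizing investor would choose this trade, and for what reason.

\citet{AMP} made the question precise. They solved the Markowitz problem in a class of multivariate Volterra models and simulated the solution for two rough Stein--Stein stocks that differ only by their Hurst index. They reported three effects:
\begin{itemize}
\item[(a)] with positive correlation, the investor buys the rough stock and shorts the smooth one;
\item[(b)] without correlation, short horizons favor the rough stock and long horizons the smooth one;
\item[(c)] a larger vol-of-vol favors the rough stock.
\end{itemize}
They left the theoretical study of these effects open.

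Later work has extended the solution formulas to power utility \citep{AD} and to jumps \citep{DG}, with numerical illustrations of the role of roughness; see also \citet{AGHH}. For one stock, \citet{FH} give expansions in a slowly varying fractional environment, \citet{HWa} solve the Markowitz problem in the Volterra Heston model, and \citet{HWb} identify a horizon effect similar to (b) for equilibrium strategies. We know of no proof of (a).

There are two obstacles. First, (a) concerns the sign of one component of the solution to an operator Riccati equation that couples two non-Markovian factors. Second, the theorem of \citet{AMP} assumes a sign condition on the correlations which fails in their experiment on (a); see Remark~\ref{R:AMP}.

\medskip
\noindent\textbf{Main contributions.} Throughout, the stocks have a common correlation $\rho$ and a common leverage $-b<0$, and differ only by their Hurst index. We write $T^*$ for the horizon from which the maximal Sharpe ratio is infinite.
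\begin{itemize}
\item \textbf{Buy rough, sell smooth} (Theorem~\ref{T:main}). Take $n\ge1$ rough and $n$ smooth stocks, with $\rho>0$, $b^2(2+(n-1)\rho)>1$ and vol-of-vol above an explicit level. There is a unique $T^\circ<T^*$ such that the initial portfolio is long all stocks for $T<T^\circ$, and long rough and short smooth for $T^\circ<T<T^*$. This result is not asymptotic. It rests on a cone of long-short portfolios that the optimality equation preserves.
\item \textbf{The limits of the rule} (Theorems~\ref{T:nogo} and~\ref{T:reverse}). In the same market, if $b^2(4+(4n-3)\rho)<1$, no stock is ever shorted initially. If instead the leverage condition above holds and the vol-of-vol is small, the investor buys smooth and sells rough for $T$ close to $T^*$.
\item \textbf{Large markets} (Theorem~\ref{T:large}). Take $J\ge2$ Hurst classes of $n\to\infty$ stocks each, and any $b,\rho>0$. One number, which measures the dispersion of the kernels, decides whether the Sharpe ratio is finite. For fixed parameters $T^*$ is of order $n^{-1/(2H_{\min}+1)}$, whereas it stays bounded below if all Hurst indices agree. At fixed fractions of $T^*$, the expected risk exposures at intermediate dates are strictly sorted by roughness and asymptotically market neutral. For two stocks with $\rho\to1$ and short horizons, Theorem~\ref{T:two} gives the date from which the smooth stock is shorted on average.
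\item \textbf{Horizon and vol-of-vol} (Theorem~\ref{T:horizon}). For $\rho=0$, $b<1/\sqrt2$ and $H<1/2$, the demand converges at long horizons to $1/(1-\sqrt2b)$ times the myopic demand, whatever $H$ is. We compute the next term. For the demand, this proves (b) and shows that (c) fails in the limit of large vol-of-vol, except at very short horizons.
\end{itemize}
For the initial portfolio, a range of leverages between our necessary and our sufficient condition remains undecided; see Remark~\ref{R:gap}.

\medskip
\noindent\textbf{Outline of the paper.} Section~\ref{S:form} sets up the model, and Section~\ref{S:verif} reduces the problem to a linear integral equation. Sections~\ref{S:two}, \ref{S:large} and~\ref{S:horizon} treat two classes of stocks, large markets and uncorrelated stocks. The appendices contain the proofs of the verification result and of three lemmas.

\medskip
\noindent\textbf{Notations.} We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,T])$, $\|\cdot\|$ for its norm and for the operator norm, and $*$ for adjoints. $M\succ0$ means that $\langle Mf,f\rangle\ge c\|f\|^2$ for some $c>0$. The vector of ones is $\one$, $\Gamma$ is Euler's function, and $E_\alpha(x)=\sum_{i\ge0}x^i/\Gamma(1+i\alpha)$ is the Mittag-Leffler function.

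\section{Formulation of the problem}\label{S:form}

We use the model of \citet[Section 6]{AMP}, with $d$ stocks in place of two. The interest rate is zero and
\begin{equation}\label{eq:model}
\frac{dS^i_t}{S^i_t}=Y^i_t\big(\theta Y^i_t\,dt+dB^i_t\big),\qquad
Y^i_t=Y_0+\eta\int_0^tk_i(t-s)\,dW^i_s,\qquad k_i(t)=\frac{t^{\alpha_i-1}}{\Gamma(\alpha_i)}.
\end{equation}
Here $\theta,\eta,Y_0>0$ and $\alpha_i=H_i+\frac12$ with $H_i\in(0,\frac12]$. The Brownian motion $B$ has the invertible covariance matrix $\Omega=(1-\rho)I+\rho\one\one^\top$, and
\[
W=-bB+\sqrt{1-b^2}\,B^\perp,\qquad b\in(0,1],
\]
where $B^\perp$ is an independent standard Brownian motion. The covariance matrix of $W$ is $U=b^2\Omega+(1-b^2)I$. We set $\lambda=\theta Y$, and call $\kappa=\theta\eta$ the vol-of-vol.

If $\pi^i_t$ is the amount held in stock $i$, its \emph{risk exposure} is $e^i_t=\pi^i_tY^i_t$. Wealth evolves as
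\begin{equation}\label{eq:wealth}
dX^e_t=e_t^\top(\lambda_t\,dt+dB_t),\qquad X^e_0=x_0 .
\end{equation}

\noindent\textbf{Mean-variance optimization problem.} As in \citet{AMP}, let $\Ac$ be the set of progressive $e$ with $\int_0^T|e|^2dt<\infty$ a.s.\ and $\E\sup_{t\le T}|X^e_t|^2<\infty$. For a target $m>x_0$, put
\[
V(m)=\inf\{\Var X^e_T:\ e\in\Ac,\ \E X^e_T=m\}.
\]
The maximal Sharpe ratio is $(m-x_0)/\sqrt{V(m)}$.

Following the idea of \citet{CK07}, we look for the minimizer in a closure $\overline\Ac$ of $\Ac$. It consists of the $e$ for which there are $e^k\in\Ac$ with $\int_0^T|e^k-e|^2dt\to0$ in probability and $X^{e^k}_T\to X^e_T$ in $L^2$. Multiplying the $e^k$ by constants that tend to one restores the constraint, so the infimum over $\overline\Ac$ is still $V(m)$. In particular, a minimizer in $\Ac$ is a minimizer in $\overline\Ac$.

\section{A verification result}\label{S:verif}

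This section provides the tools. Since we shall change coordinates and take limits, we allow in \eqref{eq:wealth} any pair
\begin{equation}\label{eq:gen}
B=\sigma Z,\qquad \lambda_t=\lambda_0+\int_0^t\ell(t-s)\,dZ_s,
\end{equation}
where $Z$ is a standard Brownian motion, $\Omega=\sigma\sigma^\top$ is invertible, and $\ell\in L^2_{\rm loc}$ is matrix valued. Let $\bL$ be convolution with $\ell$, and define on $L^2([0,T],\R^d)$
\[
M_T=\Omega+2(\bL\sigma^\top+\sigma\bL^*)+2\bL\bL^*,\qquad T^*=\sup\{T:M_T\succ0\}.
\]
The operator $M_T-\Omega$ has a locally square integrable kernel that does not depend on $T$. Hence $T^*>0$, and $M_T\succ0$ exactly when $T<T^*$. For $t\le T<T^*$ and $s\le T-t$, set
\begin{gather}
g_t(s)=\E[\lambda_{t+s}\mid\Fc_t],\qquad u_t=M_{T-t}^{-1}g_t,\qquad
\zeta_t=\int_0^{T-t}\ell^\top u_t\,ds,\qquad h_t=\Omega^{-1}(\lambda_t-2\sigma\zeta_t),\label{eq:h}\\
P_t=\exp\big(-\varphi(T-t)-\langle g_t,u_t\rangle\big),\qquad
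\varphi(T)=\int_0^T\!\!\int_0^v\tr\big(\ell^\top M_v^{-1}\ell\big)(s)\,ds\,dv.\notag
\end{gather}
Let $\Ec$ be the stochastic exponential of $-\int_0^\cdot h^\top(\lambda\,dt+dB)$.

\begin{theorem}\label{T:verif}
Assume $\lambda_0\ne0$. If $T\ge T^*$, then $V(m)=0$. If $T<T^*$, then $0<P_0<1$, $V(m)=(m-x_0)^2P_0/(1-P_0)$, and the unique minimizer in $\overline\Ac$ is
\[
e^*_t=(\xi-X^{e^*}_t)\,h_t=(\xi-x_0)\,\Ec_t\,h_t,\qquad \xi=x_0+\frac{m-x_0}{1-P_0}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{A:verif}.
\end{proof}

The formula for $e^*$ is that of \citet[Section 5]{AMP}, written differently. Explosion at a finite horizon is familiar in Markovian models \citep{KO,Ho}. We include a proof because we cannot impose the hypotheses of \citet{AMP}.

Return to the model \eqref{eq:model}. Let $K_i$ be convolution with $k_i$, and let $\bK=\kappa\diag(K_i)$. Then
\begin{equation}\label{eq:M}
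M_T=\Omega-2b(\bK\Omega+\Omega\bK^*)+2\bK U\bK^*,\qquad h_t=\Omega^{-1}\lambda_t+2b(\bK^*u_t)(0).
\end{equation}
For $T<T^*$ we define the \emph{demand} $D(T)\in\R^d$ by
\begin{equation}\label{eq:D}
M_Tu=\one,\qquad w=\bK^*u,\qquad D(T)=u(0)=\Omega^{-1}\one+2b\,w(0).
\end{equation}
The initial portfolio is $\pi^*_0=\theta(\xi-x_0)D(T)$, a positive multiple of $D(T)$. Moreover $\E h_t=\theta Y_0D(T-t)$. Up to a constant and a change of basis, this is the deterministic function plotted in \citet{AMP}.

Rescaling time to $[0,1]$ replaces $\kappa k_i$ by $x_ik_i$, where
\begin{equation}\label{eq:x}
x_i=\kappa T^{\alpha_i},
\end{equation}
and leaves $D$ unchanged. So $D$ is continuous on $(0,T^*)$, and $D(0+)$ is the myopic demand $\Omega^{-1}\one$.

Let $\bR=(I-2b\bK)^{-1}\bK=\diag(R_i)$. The operator $R_i$ is convolution with
\[
r_i=\sum_{j\ge1}(2b)^{j-1}(\kappa k_i)^{*j}\ \ge\ \kappa k_i,
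\]
where the powers are convolution powers. Expanding the product gives
\begin{equation}\label{eq:fact}
M_T=(I-2b\bK)\big(\Omega-2\bR N\bR^*\big)(I-2b\bK)^*,\qquad N=b^2\Omega-(1-b^2)I .
\end{equation}

\begin{remark}\label{R:AMP}
In this notation, \citet{AMP} assume $N\preceq0$, together with an exponential moment bound. For two stocks, $N\preceq0$ means $b^2(2+|\rho|)\le1$. Their experiment on (a) has $b=\rho=0.7$, for which $b^2(2+\rho)=1.323$.
\end{remark}

Invariance under time translations gives the following conservation law.

\begin{lemma}\label{L:cons}
For $T<T^*$, the solution $u$ of \eqref{eq:D} belongs to $H^1([0,T])$, and
\begin{equation}\label{eq:cons}
u(0)^\top\Omega u(0)-2\,w(0)^\top Uw(0)=u(T)^\top\Omega u(T).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{A:cons}.
\end{proof}

\section{Two classes of correlated stocks}\label{S:two}

\subsection{The model}

Let $n$ stocks have Hurst index $H_1$, and $n$ stocks have Hurst index $H_2>H_1$. We assume that $\rho\ge0$ or $n=1$. Subscripts now refer to classes. Put
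\[
\omega=1+(n-1)\rho,\quad \varrho=\frac{n\rho}{\omega},\quad \nu=1-\frac{1-b^2}{b^2\omega},\quad
G=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix},\quad F=\begin{pmatrix}\nu&\varrho\\ \varrho&\nu\end{pmatrix}.
\]
Then $|\varrho|<1$ and $\nu\le1$. The inequality $\nu>0$ is the \emph{leverage condition}
\begin{equation}\label{eq:lev}
b^2\big(2+(n-1)\rho\big)>1 .
\end{equation}

On vectors that are constant in each class, $\Omega$ acts as $\omega G$ and $N$ as $b^2\omega F$. The middle factor in \eqref{eq:fact} then equals $\omega G(I-\Tc_T)$, where
\[
\Tc_T=2b^2G^{-1}\bR F\bR^*
\]
is compact and self-adjoint for the inner product $\langle G\,\cdot,\cdot\rangle$. If this block is positive, so are its diagonal entries, that is,
\begin{equation}\label{eq:diag}
2b^2\nu\|R_j\|^2<1,\qquad j=1,2.
\end{equation}
On vectors with sum zero that are supported in class $j$, the middle factor is $(1-\rho)(I-2b^2\nu'R_jR_j^*)$, with $\nu'=1-(1-b^2)/(b^2(1-\rho))$. Such vectors occur only for $n\ge2$. In that case $\nu'\le\nu$, and \eqref{eq:diag} makes these blocks positive. Therefore $T<T^*$ if and only if $\sup\operatorname{spec}\Tc_T<1$. Under \eqref{eq:lev} we have $T^*<\infty$, since $\|R_j\|\ge\kappa\|K_j\|\to\infty$ as $T\to\infty$.

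The solution of \eqref{eq:D} is constant in each class. Put $p=(I-2b\bK^*)u$, so that $w=\bR^*p$, and put $a=1/(\omega(1+\varrho))$. By \eqref{eq:fact}, equation \eqref{eq:D} becomes
\begin{equation}\label{eq:p}
p=p^0+\Tc_Tp,\qquad p^0=a\one+\frac{2b}{\omega}G^{-1}\bR\one,\qquad D_j(T)=a+2b\int_0^Tr_jp_j\,dt .
\end{equation}

\subsection{Buy rough, sell smooth}

Assume $\rho>0$ and \eqref{eq:lev}, and define
\[
\delta_0=\min\Big\{\varrho,\ \frac{\nu}{1+\sqrt{1-\nu^2}}\Big\},\qquad
T_0=\Big(\delta_0\,\frac{\Gamma(\alpha_2)}{\Gamma(\alpha_1)}\Big)^{1/(H_2-H_1)}.
\]
Thus $T_0$ is the time at which the increasing ratio $k_2/k_1$ reaches $\delta_0$. It does not depend on $\kappa$.

Let $\Cc=\{x\in\R^2:|x_2|\le x_1\}$. The next lemma says that the matrices that make up $\Tc_T$ send $\Cc$ into a cone of long-short portfolios.

\begin{lemma}\label{L:cone}
Let $0<\delta<\delta_0$. There is $\epsilon\in(0,\varrho)$ such that the convex cone
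\[
\Cc'=\{x\in\R^2:\ \epsilon x_1\le-x_2\le\varrho x_1\}\subset\Cc
\]
has the following property. If $\Delta$ and $\Delta'$ are diagonal matrices with $0\le\Delta_{22}\le\delta\Delta_{11}$ and $0\le\Delta'_{22}\le\delta\Delta'_{11}$, then $G^{-1}\Delta\one\in\Cc'$ and $G^{-1}\Delta F\Delta'\,\Cc\subset\Cc'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A:cone}.
\end{proof}

\begin{theorem}\label{T:main}
Assume $\rho>0$ and \eqref{eq:lev}.
\begin{enumerate}
\item[(i)] Suppose that $T^*<T_0$. Then $D_1(T)>|D_2(T)|$ for all $T\in(0,T^*)$, and there is $T^\circ\in(0,T^*)$ such that
\[
D_2(T)>0\ \text{ for }T<T^\circ,\qquad D_2(T)<0\ \text{ for }T^\circ<T<T^*.
\]
As $T\uparrow T^*$, we have $D_1(T)\to+\infty$ and $D_2(T)\to-\infty$.
\item[(ii)] We have $T^*<T_0$ as soon as, for some $T<T_0$ and with $\delta=k_2(T)/k_1(T)$,
\begin{equation}\label{eq:explicit}
\kappa^2\ \ge\ \frac{(1-\varrho^2)(2\alpha_1+1)\Gamma(\alpha_1+1)^2}{2b^2\,\big(\nu(1+\delta^2)-2\delta\big)\,T^{2\alpha_1}} .
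\end{equation}
With the other parameters fixed, this holds if $\kappa$ is large, if $n$ is large, or if $\rho$ is close to one.
\end{enumerate}
\end{theorem}

Since \eqref{eq:lev} holds for large $n$, the theorem applies to any $b,\rho,\kappa>0$ once there are enough stocks.

\begin{proof}
For (i), let $\delta=k_2(T^*)/k_1(T^*)<\delta_0$. On $(0,T^*]$ we have $k_2\le\delta k_1$, and hence $r_2\le\delta r_1$. With $r=\diag(r_1,r_2)$,
\begin{equation}\label{eq:Tkernel}
(\Tc_Tf)(t)=\int_0^T\!\!\int_0^{t\wedge s}A(t-v,s-v)f(s)\,dv\,ds,\qquad A(t,s)=2b^2G^{-1}r(t)Fr(s).
\end{equation}
The kernel of $\Tc_T$ is bounded because $r\in L^2$. By Lemma~\ref{L:cone}, each $A(t,s)$ maps $\Cc$ into $\Cc'$, and $p^0(t')-p^0(t)\in\Cc'\setminus\{0\}$ for $t<t'\le T^*$.

\smallskip
\noindent\emph{Step 1: the hedging part of $p$ is long-short.} In the coordinates $(x_1+x_2,x_1-x_2)$, the cone $\Cc$ is the positive quadrant, $G$ is diagonal, and the kernel of $\Tc_T$ has nonnegative entries. Taking absolute values in these coordinates gives $|\langle G\Tc_Tf,f\rangle|\le\langle G\Tc_T|f|,|f|\rangle$. So for $T\le T^*$ the norm of $\Tc_T$, for the inner product $\langle G\,\cdot,\cdot\rangle$, is its largest eigenvalue. This eigenvalue has a $\Cc$-valued eigenfunction.

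For $T<T^*$ it follows that $p=\sum_{i\ge0}\Tc_T^ip^0$. The series converges uniformly, since the kernel is bounded. Therefore
\[
p=a\one+q^T,\qquad q^T(t)\in\Cc',\qquad q^T(0)=0 .
\]
In particular $p_1\ge a$ and $|p_2|\le p_1$. With $r_2\le\delta r_1$, formula \eqref{eq:p} gives $D_1>|D_2|$.

\smallskip
\noindent\emph{Step 2: behavior at $T^*$.} By continuity, the largest eigenvalue of $\Tc_{T^*}$ is one. Let $f=\Tc_{T^*}f$ be a $\Cc$-valued eigenfunction. It is bounded and $\Cc'$-valued, so
\[
\langle Gf,p^0\rangle\ge a\langle Gf,\one\rangle=a(1+\varrho)\int_0^{T^*}(f_1+f_2)\,dt>0.
\]
Extend $p$ by zero to $[0,T^*]$. By monotone convergence in the coordinates of Step 1, as $T\uparrow T^*$,
\[
\langle Gf,p\rangle\ \uparrow\ \sum_{i\ge0}\langle Gf,\Tc_{T^*}^ip^0\rangle=\sum_{i\ge0}\langle Gf,p^0\rangle=\infty .
\]
Hence $\int_0^Tq^T_1\,dt\to+\infty$ and $\int_0^Tq^T_2\,dt\to-\infty$. Since $r_j\ge\kappa k_j(T^*)>0$, we get $D_1\to+\infty$ and $D_2\to-\infty$.

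\smallskip
\noindent\emph{Step 3: a comparison between horizons.} Let $T<T'<T^*$, $t\le T$ and $0\le y\le T'-T$. We claim that
\[
(\Tc_{T'}^ip^0)(t+y)-(\Tc_T^ip^0)(t)\in\Cc',\qquad i\ge0 .
\]
This is known for $i=0$. A change of variables in \eqref{eq:Tkernel} gives
\[
(\Tc_{T'}f)(t+y)=\int_{-y}^{T'-y}\!\!\int_{-y}^{t\wedge s}A(t-v,s-v)f(s+y)\,dv\,ds .
\]
The domain of integration contains that of \eqref{eq:Tkernel}, so the claim follows by induction. Summing over $i$ yields
\begin{equation}\label{eq:shift}
|q_2^{T'}(t+y)|\ge|q_2^T(t)|,\quad\text{with strict inequality if }y>0 .
\end{equation}

\smallskip
\noindent\emph{Step 4: the sign changes once.} Let $\Lambda(t)=1+2b\int_0^tr_2\,ds=E_{\alpha_2}(2b\kappa t^{\alpha_2})$. This function is log-concave. That is clear if $\alpha_2=1$. For $\alpha<1$, inversion of the Laplace transform $z^{\alpha-1}/(z^\alpha-1)$ gives the classical formula \citep[see][]{GKMR}
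\[
E_\alpha(t^\alpha)=\frac{\exp(t)}{\alpha}-\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{x^{\alpha-1}\exp(-xt)}{x^{2\alpha}-2x^\alpha\cos\pi\alpha+1}\,dx .
\]
It shows that the positive function $\exp(-t)E_\alpha(t^\alpha)$ is concave, and so log-concave.

Let $\Theta_T$ be a random variable in $[0,T]$ with distribution function $\Lambda/\Lambda(T)$. Since $q^T(0)=0$, formula \eqref{eq:p} reads
\[
D_2(T)/\Lambda(T)=a-\E\,|q^T_2(\Theta_T)| .
\]
For $t\le T<T'$, monotonicity and log-concavity give
\[
\frac{\Lambda(t)}{\Lambda(T')}<\frac{\Lambda(t)}{\Lambda(T)}\le\frac{\Lambda(t+T'-T)}{\Lambda(T')} .
\]
The quantile coupling therefore satisfies $0\le\Theta_{T'}-\Theta_T\le T'-T$, and the first inequality is strict with positive probability. By \eqref{eq:shift}, $D_2/\Lambda$ is strictly decreasing. It is continuous and goes from $a$ to $-\infty$, which proves (i).

\smallskip
\noindent\emph{Step 5: proof of (ii).} The denominator in \eqref{eq:explicit} is positive because $\delta<\delta_0$. Take the constant function $f=(1,-\varrho)^\top$ on $[0,T]$, for which $\langle Gf,f\rangle=(1-\varrho^2)T$. We have $\bR^*f=\psi\,(1,-\varrho s)^\top$, where $0\le s(t)\le\delta$ and $\psi(t)\ge\kappa(T-t)^{\alpha_1}/\Gamma(\alpha_1+1)$. Hence
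\[
\langle G\Tc_Tf,f\rangle=2b^2\int_0^T\psi^2\big(\nu-\varrho^2(2s-\nu s^2)\big)dt
\ \ge\ \frac{2b^2\kappa^2\big(\nu(1+\delta^2)-2\delta\big)T^{2\alpha_1+1}}{(2\alpha_1+1)\Gamma(\alpha_1+1)^2}.
\]
Under \eqref{eq:explicit} this is at least $\langle Gf,f\rangle$, so $T^*\le T<T_0$. Finally, $\nu$ and $\varrho$ are nondecreasing in $n$ and in $\rho$, and $\varrho\to1$ as $n\to\infty$ or $\rho\to1$.
\end{proof}

\subsection{The limits of the rule}

Neither hypothesis of Theorem~\ref{T:main} can be dropped. We begin with the leverage.

\begin{theorem}\label{T:nogo}
If $b^2(4+(4n-3)\rho)<1$, then $T^*=\infty$ and $D_1(T),D_2(T)>0$ for all $T$ and $\kappa$.
\end{theorem}
\begin{proof}
The hypothesis is equivalent to $\nu<-(2+\varrho)$. Then $F$ is negative definite, so $T^*=\infty$. Since $D$ is continuous and $D(0+)=a\one$, it suffices to show that no component vanishes.

Suppose that $D(T)=a(1+y,0)^\top$; the other case is symmetric. Then $2b\,w(0)=a(y,-1)^\top$. On vectors that are constant in each class, $U$ acts as $b^2\omega(2G-F)$. Lemma~\ref{L:cons} gives
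\[
0\le2(1+y)^2-(2-\nu)(1+y^2)+2\varrho y=\nu(1+y^2)+2(2+\varrho)y\le(\nu+2+\varrho)(1+y^2)<0,
\]
a contradiction.
\end{proof}

\begin{remark}\label{R:gap}
Since $4+(4n-3)\rho\le4(2+(n-1)\rho)$, Theorems~\ref{T:main} and~\ref{T:nogo} locate the leverage $b$ needed for an initial short sale within a factor two, for all $n$ and all $\rho>0$. We do not decide the range in between. The values $b=\rho=0.7$ of \citet{AMP} fall in that range for $n=1$, and satisfy \eqref{eq:lev} for every $n\ge2$. Theorem~\ref{T:two}, which concerns later dates, holds for two stocks and every $b>0$.
\end{remark}

Next, the vol-of-vol selects the direction of the trade, and the sign of $\rho$ decides whether there is a short leg.

\begin{theorem}\label{T:reverse}
Assume \eqref{eq:lev} and $\rho\ne0$, and fix all parameters except $\kappa$. As $T\uparrow T^*$,
\begin{align*}
D_1(T)&\to+\infty,& D_2(T)&\to-\sgn(\rho)\,\infty &&\text{if $\kappa$ is large enough},\\
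D_2(T)&\to+\infty,& D_1(T)&\to-\sgn(\rho)\,\infty &&\text{if $\kappa$ is small enough}.
\end{align*}
\end{theorem}
\begin{proof}
Rescale time to $[0,1]$. Then $\Tc_T$ is a norm continuous function of $(x_1,x_2)$ from \eqref{eq:x}. At $T=T^*$, both $x_j$ are bounded in $\kappa$ by \eqref{eq:diag}. Their maximum is bounded below, because $\Tc_{T^*}$ has the eigenvalue one. So $T^*\to0$ and $x_2/x_1\to0$ as $\kappa\to\infty$, while $T^*\to\infty$ and $x_1/x_2\to0$ as $\kappa\to0$. We treat the first case; the second follows by exchanging the indices.

It suffices to argue along a sequence with $(x_1,x_2)\to(x,0)$, where $x>0$. The limit of $\Tc_{T^*}$ is
\[
f\mapsto\frac{2b^2\nu}{1-\varrho^2}\,(R_1R_1^*f_1)\,(1,-\varrho)^\top .
\]
The kernel of $R_1R_1^*$ is positive almost everywhere. By Jentzsch's theorem, its largest eigenvalue is simple and has a positive eigenfunction $\psi$. Far along the sequence, the eigenvalue one of $\Tc_{T^*}$ is therefore simple, and a normalized eigenfunction $f$ converges to a positive multiple of $\psi(1,-\varrho)^\top$. Also $r_2/x_2\to k_2$ in $L^2$. Consequently, far along the sequence,
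\[
\omega\langle Gf,p^0\rangle=\langle f,\one+2b\bR\one\rangle>0,\qquad \langle r_1,f_1\rangle>0,\qquad \sgn\langle r_2,f_2\rangle=-\sgn\rho .
\]
Fix such a $\kappa$ and let $T\uparrow T^*$. The largest eigenvalue $\mu_T<1$ of $\Tc_T$ tends to one, and the rest of the spectrum stays away from one. Hence $(1-\mu_T)p\to\langle Gf,p^0\rangle f$ in $L^2$. The result follows from \eqref{eq:p}.
\end{proof}

\section{Large markets}\label{S:large}

\subsection{The critical horizon and the expected portfolio}

Let there be $J\ge2$ classes of $n$ stocks each, with $H_1<\dots<H_J$, and let $0<\rho<1$. The kernels satisfy $k_1>\dots>k_J$ on $(0,\bar T)$, where
\[
\bar T=\min_{j<J}\big(\Gamma(\alpha_{j+1})/\Gamma(\alpha_j)\big)^{1/(H_{j+1}-H_j)} .
\]
With $\bar K=J^{-1}\sum_jK_j$, we measure the dispersion of roughness by
\[
\chi=\frac{2n\rho\,b^2\kappa^2}{1-\rho}\,\Big\|\sum_{j=1}^J(K_j-\bar K)^*(K_j-\bar K)\Big\|,
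\]
where the operators act on $L^2([0,T])$. Let $\bar e_j(t)=\E[e^{*,i}_t]$ be the expected optimal exposure to a stock $i$ of class $j$. We use exposures because the amounts $e^i_t/Y^i_t$ need not be integrable.

\begin{theorem}\label{T:large}
Fix $\rho$, $b$, the Hurst indices and $\tau\in(0,1)$. Let $n\to\infty$, and let $\kappa=\kappa_n$ and $T=T_n\le\bar T$ be such that $\chi\to\chi_\infty\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\chi_\infty>1$, then $T\ge T^*$ for large $n$, so the maximal Sharpe ratio is infinite.
\item[(ii)] If $\chi_\infty<1$, then for large $n$ we have $T<T^*$, the exposures at $t=\tau T$ are integrable, and
\[
\bar e_1(t)>\bar e_2(t)>\dots>\bar e_J(t),\qquad \bar e_1(t)>0>\bar e_J(t),\qquad
\frac{\sum_j\bar e_j(t)}{\bar e_1(t)}=O(n^{-1/2}).
\]
If moreover $T_n\to0$, then $\bar e_j(t)/\bar e_1(t)\to-1/(J-1)$ for every $j\ge2$.
\end{enumerate}
\end{theorem}

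The theorem covers a fixed horizon with $\kappa$ of order $n^{-1/2}$. It also covers fixed model parameters, as follows.

\begin{corollary}\label{C:large}
Fix $\kappa$ as well, and let $\|K_1\|$ be the norm of $K_1$ on $L^2([0,1])$. As $n\to\infty$,
\[
T^*\sim\Big(\frac{J(1-\rho)}{2(J-1)\,\rho\,b^2\kappa^2\|K_1\|^2\;n}\Big)^{1/(2H_1+1)} .
\]
All conclusions of Theorem~\ref{T:large}(ii) hold for $T=\vartheta T^*$, for any fixed $\vartheta\in(0,1)$. In contrast, if all stocks have the same Hurst index, then $T^*$ is bounded below uniformly in their number.
\end{corollary}
\begin{proof}
As $T\to0$, the norm in $\chi$ is equivalent to $(1-1/J)\|K_1\|^2T^{2\alpha_1}$. If $T$ is equivalent to $\vartheta$ times the displayed expression, then $\chi_\infty=\vartheta^{2\alpha_1}$. The first two claims follow from the theorem, applied with $\vartheta<1$ and with $\vartheta>1$. With a common Hurst index, $\bR$ commutes with matrices. Since $N\preceq b^2\Omega$, the middle factor in \eqref{eq:fact} is then at least $(1-2b^2\|R_1\|^2)\Omega$.
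\end{proof}

Arbitrage pricing theory studies Sharpe ratios that diverge as the number of assets grows \citep{CR}. Here, at every fixed horizon, finitely many stocks of different roughness already make the Sharpe ratio infinite.

The same proof applies to two strongly correlated stocks.

\begin{theorem}\label{T:two}
Let $n=1$ and $J=2$, and fix $b$, $\kappa$, the Hurst indices and $\tau\in(0,1)$. Let $\rho\to1$ and $T^{\alpha_1}=o(\sqrt{1-\rho})$. Then eventually $T<T^*$, the exposures at $t=\tau T$ are integrable, $\bar e_1(t)+\bar e_2(t)>0$, and
\[
\frac{\bar e_1(t)-\bar e_2(t)}{\bar e_1(t)+\bar e_2(t)}\ \sim\ \frac{b\,\kappa\,t^{H_1+1/2}}{\Gamma(H_1+3/2)\,(1-\rho)} .
\]
So $\bar e_2(t)$ is eventually negative if the lower limit of the right-hand side exceeds one, and eventually positive if its upper limit is less than one.
\end{theorem}

\subsection{The limiting market}

Consider the markets \eqref{eq:gen} with $T=1$ and a fixed $\sigma$ such that $\Omega=I$. Since $e^*_\tau$ is a multiple of $\Ec_\tau h_\tau$, we use the tilted expectation $\tE[\,\cdot\,]=\E[\Ec_\tau\,\cdot\,]/\E\Ec_\tau$.

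\begin{lemma}\label{L:tilt}
The set $\mathcal O$ of kernels $\ell\in L^2([0,1])$ with $M_1\succ0$ and $\E\Ec_\tau<\infty$ is open and does not depend on $\lambda_0$. For $\ell\in\mathcal O$, the variable $\Ec_\tau$ has a finite moment of some order greater than one, and there is a drift $\mu\in L^2([0,\tau])$ with
\[
\tE\int_0^\tau f^\top dZ=\langle f,\mu\rangle\qquad\text{for all deterministic }f\in L^2 .
\]
The drift $\mu$ and the tilted means of $\lambda_\tau$, $u_\tau$ and $h_\tau$ are linear in $\lambda_0$ and continuous in $\ell$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A:tilt}.
\end{proof}

The limit of the large market has one index, labeled $M$, and $J-1$ spreads, labeled $S$. Their noises form a standard Brownian motion $(B^M,B^S)$, which makes up the first $J$ coordinates of $Z$. Their premia are
\begin{equation}\label{eq:limit}
\lambda^M_t=1,\qquad \lambda^S_t=-\int_0^t\phi(t-s)\,dB^M_s,\qquad \phi\in L^2([0,1],\R^{J-1}).
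\end{equation}
If $\Phi$ is convolution with $\phi$, then
\begin{equation}\label{eq:Mlimit}
M_T=\begin{pmatrix}I&0\\-2\Phi&I\end{pmatrix}\begin{pmatrix}I&0\\0&I-2\Phi\Phi^*\end{pmatrix}\begin{pmatrix}I&-2\Phi^*\\0&I\end{pmatrix}.
\end{equation}

\begin{lemma}\label{L:limit}
Assume that $2\|\Phi\|^2<1$ on $[0,1]$ and that $\phi(s)^\top\phi(s')\ge0$ for all $s,s'$. Then the kernel of \eqref{eq:limit} belongs to $\mathcal O$, and the tilted drift $\mu^M$ of $B^M$ satisfies $\mu^M\le-1$ a.e.
\end{lemma}
\begin{proof}
By \eqref{eq:Mlimit}, $M_1\succ0$. Only the $B^M$ component of $\zeta$ is nonzero, so $h^S=\lambda^S$. If we replace $\lambda_0$ by zero, then $h^\top\lambda=|\lambda^S|^2\ge0$, and so $\E\Ec_\tau\le1$. Hence the kernel is in $\mathcal O$.

By \eqref{eq:BSDE} in the appendix and It\^o's formula, $P\Ec/P_0$ is the stochastic exponential of
\[
-\int(2\zeta+\sigma^\top h)^\top dZ=-B^M-\int(\lambda^S)^\top dB^S .
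\]
Conditionally on $B^M$, the factor driven by $B^S$ has mean one. So the tilted law of $\gamma=-B^M$ on $[0,\tau]$ has a density proportional to $\exp(\gamma_\tau)/P_\tau$.

Let $(\Psi f)(s)=\int_0^\tau\phi(\tau+s-v)f(v)\,dv$ for $s\le1-\tau$, so that $g^S_\tau=\Psi\dot\gamma$ as a Wiener integral. Let $\Sigma=(I-2\Phi\Phi^*)^{-1}$ on $[0,1-\tau]$. By \eqref{eq:Mlimit}, the density is proportional to
\[
\exp\Big(\gamma_\tau+\big\langle\Psi\dot\gamma+2\Phi1,\ \Sigma(\Psi\dot\gamma+2\Phi1)\big\rangle\Big).
\]
It is integrable. The Gaussian formula \eqref{eq:gauss} then shows that the nonnegative operator $Q=2\Psi^*\Sigma\Psi$ has norm less than one, and that
\[
-\mu^M=\sum_{i\ge0}Q^i\big(1+4\Psi^*\Sigma\Phi1\big).
\]
Expand $\Sigma=\sum_i(2\Phi\Phi^*)^i$. Each term other than the first constant is a positive multiple of a product of the operators $\Psi^*\Psi$, $\Psi^*\Phi$, $\Phi^*\Psi$ and $\Phi^*\Phi$, applied to $1$. The kernels of these operators are integrals of $\phi(s)^\top\phi(s')\ge0$. Hence $-\mu^M\ge1$.
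\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:large}]
It suffices to argue along subsequences on which $T_n\to T_\infty\in[0,\bar T]$. Rescale time to $[0,1]$; this multiplies $\lambda$ and $h$ by $\sqrt T$. Put $\varepsilon^2=(1-\rho)/n$.

We have $x_j=x_1T^{H_j-H_1}$. So $\chi$ is $(x_1/\varepsilon)^2$ times a positive continuous function of $T\in[0,\bar T]$. The limits $y_j=\lim b\sqrt\rho\,x_j/\varepsilon$ therefore exist, with $y_1>0$, and $x_j\to0$. Since $T\le\bar T$, we have $y_1k_1\ge\dots\ge y_Jk_J$ on $(0,1]$.

\smallskip
\noindent\emph{Step 1: reduction to class averages.} An orthogonal change of basis in each class splits the market into independent blocks. One block consists of the $J$ class averages $(\bar\lambda,\bar B,\bar W)$. The others are $J(n-1)$ one-dimensional markets with zero initial premium, of only $J$ different types, whose kernels tend to zero.

The operator $M_1$ and the process $h$ split accordingly, and $\Ec$ is a product of independent factors. By Lemma~\ref{L:tilt}, for large $n$ the one-dimensional blocks are in $\mathcal O$ and have tilted means zero. Let $\bar h$ be the process \eqref{eq:h} of the class averages. If that block is in $\mathcal O$ too, then $T<T^*$, the exposures are integrable, and $(\bar e_j(t))_j$ is a positive multiple of $\tE\bar h_\tau$.

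\smallskip
\noindent\emph{Step 2: convergence.} The covariance matrix of $\bar B$ is $\bar\Omega=\rho\one\one^\top+\varepsilon^2I$. Let the columns of $O$ be an orthonormal basis of $\one^\perp\subset\R^J$, and let $s^2=\rho+\varepsilon^2/J$. Put
\[
(\lambda^M,B^M)=\frac{\one^\top(\bar\lambda,\bar B)}{Js},\qquad (\lambda^S,B^S)=\frac{O^\top(\bar\lambda,\bar B)}{\varepsilon}.
\]
Then $(B^M,B^S)$ is a standard Brownian motion, and for an independent standard Brownian motion $B'$,
\begin{equation}\label{eq:Wbar}
\bar W=-bs\one B^M-b\varepsilon OB^S+\sqrt{(1-b^2)/n}\;B' .
\end{equation}
The initial premium is a positive multiple of $(1,0)$. By the linearity in Lemma~\ref{L:tilt}, we may take it equal to $(1,0)$. The kernel converges in $L^2$ to that of \eqref{eq:limit}, with $\phi=O^\top(y_jk_j)_j$. Moreover $2\|\Phi\|^2=\chi_\infty$, and
\[
\phi(v)^\top\phi(v')=\frac1J\sum_{i<j}(y_ik_i-y_jk_j)(v)\,(y_ik_i-y_jk_j)(v')\ge0 .
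\]
If $\chi_\infty>1$, the quadratic form of \eqref{eq:Mlimit} takes a negative value, which proves (i). If $\chi_\infty<1$, Lemmas~\ref{L:tilt} and~\ref{L:limit} show that the block is in $\mathcal O$ for large $n$. By \eqref{eq:Wbar}, the tilted drift of every $\bar W^j$ then converges in $L^2$ to the same function $\beta=-b\sqrt\rho\,\mu^M\ge b\sqrt\rho$.

\smallskip
\noindent\emph{Step 3: the sorting.} Let $c_j=\int_0^\tau k_j(\tau-v)\beta(v)\,dv$. Then $\tE\bar\lambda^j_\tau=s+x_j(c_j+o(1))$. As in \eqref{eq:M},
\[
\bar h^j_\tau=(\bar\Omega^{-1}\bar\lambda_\tau)_j+2bx_j\langle k_j,\bar u^j_\tau\rangle,\qquad
\bar u_\tau=\frac{\one u^M_\tau}{Js}+\frac{Ou^S_\tau}{\varepsilon}.
\]
By Lemma~\ref{L:tilt}, the tilted mean of the second term of $\bar h^j_\tau$ is $O(x_j/\varepsilon)$. Since $\bar\Omega^{-1}$ acts as $\varepsilon^{-2}$ on $\one^\perp$, we obtain
\begin{equation}\label{eq:sort}
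\tE\big[\bar h^j_\tau-\bar h^{j+1}_\tau\big]=\frac{x_j}{\varepsilon^2}\Big(c_j-T_\infty^{H_{j+1}-H_j}c_{j+1}+o(1)\Big),\qquad
\sum_j\tE\bar h^j_\tau=\frac{\tE h^M_\tau}{s}=O(1).
\end{equation}
The limit of the bracket is positive, because $\beta>0$ and $k_j>T_\infty^{H_{j+1}-H_j}k_{j+1}$ on $(0,1)$. This proves the strict ordering.

The first difference in \eqref{eq:sort} is of exact order $1/\varepsilon$, while the sum is bounded. This gives the two signs and the bound $O(n^{-1/2})$. If $T_\infty=0$, the other differences are $o(1/\varepsilon)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:two}]
Use the same coordinates, with $\varepsilon^2=1-\rho\to0$, $s\to1$ and $T_\infty=0$. There are no one-dimensional blocks. Since $x_j/\varepsilon\to0$, the kernel tends to $0\in\mathcal O$. For the zero kernel, $h=(1,0)$, $\mu^M=-1$, and the other components of $\mu$ vanish. So Step 3 applies with $\beta=b$ and $c_1=b\tau^{\alpha_1}/\Gamma(\alpha_1+1)$. In \eqref{eq:sort}, the sum tends to one and the difference is equivalent to $x_1c_1/(1-\rho)$.
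\end{proof}

\begin{remark}
The proof shows why the trade appears. After the index falls, leverage raises all risk premia, and the rougher ones rise more. The spread between rough and smooth stocks then has a positive premium. After the index rises, this premium is negative. In the limit $h^S$ is centered, so the investor holds the spread in both directions, and the rule is not a pathwise one. But a Markowitz investor takes larger positions after losses, through the factor $\xi-X^{e^*}_t$; compare \citet{CLW}. The average position is therefore long rough and short smooth.
\end{remark}

\section{Uncorrelated stocks: horizon and vol-of-vol}\label{S:horizon}

Let $\rho=0$ and $b<1/\sqrt2$, which includes the value $b=0.7$ used by \citet{AMP}. Then $N$ is negative definite and $T^*=\infty$. Equation \eqref{eq:D} decouples, and by scaling $D_i(T)=f_{H_i}(\kappa T^{\alpha_i})$ for a function $f_H$ that depends only on $H$ and $b$.

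\begin{theorem}\label{T:horizon}
Let $0<H<\frac12$ and $0<b<1/\sqrt2$. Then
\begin{align*}
f_H(x)&=1+\frac{2b\,x}{\Gamma(H+3/2)}+O(x^2)&&\text{as }x\to0,\\
f_H(x)&=\frac1{1-\sqrt2\,b}-\frac{b+o(1)}{2\sqrt2\;\Gamma(1/2-H)^2\,x^2}&&\text{as }x\to\infty .
\end{align*}
\end{theorem}

The proof uses multipliers that come from the symmetries of the fractional integral. This is the method of Pohozaev identities; see \citet{RS} for the fractional Laplacian.

\begin{proof}
On $[0,1]$ we have $u=1+O(x)$ in $L^2$ and $f_H(x)=1+2bx\langle k,u\rangle$. This gives the first expansion.

For the second, take $\kappa=1$ and let $T\to\infty$. With $w=K^*u$, equation \eqref{eq:D} reads
\begin{equation}\label{eq:scalar}
u-2bw+K(2w-2bu)=1 .
\end{equation}
The form $Q=Q(u,w)=u^2-4buw+2w^2$ is positive definite. Let $\beta(t)=t^{-\alpha}/\Gamma(1-\alpha)$, with $\beta=0$ if $\alpha=1$. Since $K(t\beta)=(1-\alpha)t$,
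\begin{equation}\label{eq:tb}
(1-\alpha)\int_0^Ttu\,dt=\int_0^Tt\beta w\,dt .
\end{equation}
In Steps 1 and 2 we let $\alpha$ range over $[H+\frac12,1]$, and the constants are uniform in $\alpha$ and in $T\ge1$.

\smallskip
\noindent\emph{Step 1: an energy bound.} The function $y(t)=E_\alpha(-t^\alpha)$ solves $y+Ky=1$, and it is positive and decreasing \citep[see][]{GKMR}. Hence $y(t)\le(1+t^\alpha/\Gamma(1+\alpha))^{-1}$, so $y$ is bounded in $L^2(\R_+)$. Testing \eqref{eq:scalar} against $u$ gives $\int Q\,dt=\langle1,u\rangle=\langle y,u+w\rangle$. Therefore $\|u\|+\|w\|\le C$.

\smallskip
\noindent\emph{Step 2: a formula for $u(T)$.} By Lemma~\ref{L:cons}, $u\in H^1$, and $w'=K^*u'-k(T-\cdot)u(T)$. We have
\[
\partial_s\big[(s^2-t^2)k(s-t)\big]=\big((1+\alpha)s-(1-\alpha)t\big)k(s-t).
\]
For $\psi=t^2u'+(1+\alpha)tu$, an integration by parts therefore yields
\[
K^*\psi=t^2w'+(1-\alpha)tw+T^2u(T)\,k(T-\cdot).
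\]
Test \eqref{eq:scalar} against $\psi$, and use $K(2w-2bu)(T)=1-u(T)$. This gives
\[
T^2u(T)-(1-\alpha)\int_0^T tu\,dt=\frac12\int_0^T(t^2Q)'\,dt+\alpha\int_0^T t(u^2-2w^2)\,dt+T^2u(T)\big(1-u(T)\big).
\]
Since $w(T)=0$, we deduce from \eqref{eq:tb} that
\begin{equation}\label{eq:poho}
\frac{T^2}2\,u(T)^2=\int_0^Tt\,\big(\beta w+\alpha u^2-2\alpha w^2\big)\,dt .
\end{equation}
By Step 1, $u(T)^2\le C/T$.

With $z=w(0)$, Lemma~\ref{L:cons} reads
\begin{equation}\label{eq:z}
\big(1-(\sqrt2-2b)z\big)\big(1+(\sqrt2+2b)z\big)=u(T)^2 .
\end{equation}
So for large $T$, $z$ does not vanish for any $\alpha\in[H+\frac12,1]$. It is continuous in $\alpha$, and for $\alpha=1$ it equals $\langle1,u\rangle=\int Q\,dt>0$. Hence $z>0$ for large $T$, and \eqref{eq:z} gives $z\to z_\infty=1/(\sqrt2-2b)$.

\smallskip
\noindent\emph{Step 3: the profile at scale $T$.} Now fix $\alpha=H+\frac12<1$. Let $K'$ be the fractional integral of order $1-\alpha$, so that $\|K'\|\le CT^{1-\alpha}$. The function $\psi=tu-\alpha K'^*w=tu-\alpha\int_t^Tu\,ds$ satisfies $K^*\psi=tw$. Testing \eqref{eq:scalar} against it, and using \eqref{eq:tb} and Step 1, we get
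\[
\int_0^TtQ\,dt=\int_0^Tt\beta w\,dt+\alpha\langle u-2bw,K'^*w\rangle=\int_0^Tt\beta w\,dt+O(T^{1-\alpha}).
\]
For $(\hat u,\hat w)(s)=T^\alpha(u,w)(Ts)$, this says that
\begin{equation}\label{eq:weighted}
\int_0^1s\,Q(\hat u,\hat w)\,ds=\int_0^1s\beta\hat w\,ds+O(T^{\alpha-1}).
\end{equation}
Since $\beta\in L^2(s\,ds)$, the pair $(\hat u,\hat w)$ is bounded in $L^2(s\,ds)$.

As $K\beta=1$, we have on $[0,1]$
\[
K^*\hat u=T^{-\alpha}\hat w,\qquad K(2\hat w-2b\hat u-\beta)=T^{-\alpha}(2b\hat w-\hat u).
\]
By Step 1, both right-hand sides are $O(T^{-1/2})$ in $L^2(ds)$. Apply $K'^*$ and $K'$ respectively, and differentiate. This shows that $(\hat u,\hat w)\to(0,\beta/2)$ in distributions on $(0,1)$, and hence weakly in $L^2(s\,ds)$. By \eqref{eq:weighted}, $\int sQ(\hat u,\hat w)\,ds\to\int sQ(0,\beta/2)\,ds$. So the convergence is strong.

\smallskip
\noindent\emph{Step 4: conclusion.} Passing to the limit in \eqref{eq:poho},
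\[
T^{2\alpha}u(T)^2\to(1-\alpha)\int_0^1s\beta^2\,ds=\frac1{2\,\Gamma(1-\alpha)^2}.
\]
By \eqref{eq:z}, $z_\infty-z\sim u(T)^2/(2\sqrt2)$. Since $f_H(T^\alpha)=1+2bz$, the result follows.
\end{proof}

Comparing the expansions for two Hurst indices gives the following.

\begin{corollary}
Let $\rho=0$, $0<b<1/\sqrt2$ and $0<H_1<H_2<\frac12$. For every $\kappa$, we have $D_1(T)>D_2(T)$ for small $T$, and $D_1(T)<D_2(T)$ for large $T$. Put
\[
\tau_0=\Big(\frac{\Gamma(H_2+3/2)}{\Gamma(H_1+3/2)}\Big)^{1/(H_2-H_1)},\qquad
\tau_\infty=\Big(\frac{\Gamma(1/2-H_1)}{\Gamma(1/2-H_2)}\Big)^{1/(H_2-H_1)}.
\]
For fixed $T\notin\{\tau_0,\tau_\infty\}$, the difference $D_1(T)-D_2(T)$ has the sign of $\tau_0-T$ for small $\kappa$, and the sign of $\tau_\infty-T$ for large $\kappa$.
\end{corollary}

\begin{remark}
For the values $H_1=0.08$ and $H_2=0.4$ of \citet{AMP}, $\tau_0\approx1.27$ and $\tau_\infty\approx0.009$. The first number is consistent with the transition that they observe near $T=1$. The second shows that effect (c), seen at a moderate vol-of-vol, does not persist. For any fixed horizon above $\tau_\infty$, a large enough vol-of-vol makes the demand for the smooth stock the larger one.
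\end{remark}

\appendix

\section{Proof of the verification result}\label{A:verif}

Replacing $(\lambda,B,e)$ by $(\Omega^{-1/2}\lambda,\Omega^{-1/2}B,\Omega^{1/2}e)$, we may assume that $\Omega=I$. Let $T<T^*$ in Steps 1--4.

\smallskip
\noindent\emph{Step 1: the Riccati equation.} Clearly $0<P\le1$ and $P_T=1$. Also $P_0<1$ if $\lambda_0\ne0$. We show that
\begin{equation}\label{eq:BSDE}
dP_t=P_t\big(|h_t|^2dt-2\zeta_t^\top dZ_t\big).
\end{equation}
The computation is a variant of that in \citet[Section 5]{AMP}. The operator $\mathbf A=I+2\bL\sigma^\top$ is the identity plus a Volterra operator, so it is invertible. Let $\ell_t=\mathbf A^{-1}(\ell(\cdot-t)1_{[t,T]})$. It vanishes on $[0,t)$, and $t\mapsto\ell_t$ is continuous in $L^2$. With the orthogonal matrix $\mathsf J=I-2\sigma^\top\sigma$, put
\[
\mathbf S_t=I+2\int_t^T\ell_s\mathsf J\ell_s^*\,ds,\qquad
\gamma_t=\mathbf A^{-1}\lambda_0+\int_0^t\ell_s\,(dZ_s+2\sigma^\top\lambda_s\,ds)\in L^2([0,T]).
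\]
On $L^2([0,t])$ the operator $\mathbf S_t$ is the identity. On $L^2([t,T])\simeq L^2([0,T-t])$, with $\mathbf A$ restricted to this space, expanding the product gives $\mathbf A\mathbf S_t\mathbf A^*=M_{T-t}$.

Next, $\mathbf A\gamma_t=\E[\lambda\mid\Fc_t]+2\bL\sigma^\top(\lambda1_{[0,t]})$. Hence $\gamma_t=\lambda$ on $[0,t]$, and $\mathbf A(\gamma_t1_{[t,T]})=g_t(\cdot-t)$ on $[t,T]$. It follows that
\[
\langle\gamma_t,\mathbf S_t^{-1}\gamma_t\rangle=\int_0^t|\lambda|^2ds+\langle g_t,u_t\rangle,\qquad
\ell_t^*\mathbf S_t^{-1}\gamma_t=\zeta_t,\qquad \tr(\ell_t^*\mathbf S_t^{-1}\ell_t)=\varphi'(T-t).
\]
The map $t\mapsto\mathbf S_t^{-1}$ is $C^1$ in norm, with derivative $2\mathbf S_t^{-1}\ell_t\mathsf J\ell_t^*\mathbf S_t^{-1}$. It\^o's formula in the Hilbert space $L^2([0,T])$ gives
\[
d\log P_t=\big(|\lambda_t|^2-4\lambda_t^\top\sigma\zeta_t-2\zeta_t^\top\mathsf J\zeta_t\big)dt-2\zeta_t^\top dZ_t .
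\]
The drift equals $|h_t|^2-2|\zeta_t|^2$, which proves \eqref{eq:BSDE}.

\smallskip
\noindent\emph{Step 2: completion of squares.} By \eqref{eq:BSDE}, the drift of $P(X^e-\xi)^2$ is $P|e+h(X^e-\xi)|^2$. For $e\in\Ac$, localization and dominated convergence give equality in
\begin{equation}\label{eq:square}
\E(X^e_T-\xi)^2\ \ge\ P_0(x_0-\xi)^2+\E\int_0^TP\,|e+h(X^e-\xi)|^2dt .
\end{equation}
The inequality extends to $\overline\Ac$ by Fatou's lemma, because the approximating wealth processes converge uniformly in probability.

The last integral vanishes only for $e=e^*$, for which $X^{e^*}-\xi=(x_0-\xi)\Ec$. The process $P\Ec^2$ is a positive local martingale, so $\E\Ec_T^2\le P_0$. Thus $e^*$ is the unique minimizer of the left-hand side of \eqref{eq:square}, provided that it belongs to $\overline\Ac$. This needs an argument; see the counterexample of \citet{CK08}.

\smallskip
\noindent\emph{Step 3: admissibility.} The processes $h$ and $\lambda$ are Gaussian, with bounded means and variances. By Jensen's inequality, for any given $C$ we have $\E\exp(C\int_I(|h|^2+|\lambda|^2)dt)<\infty$ on all short enough intervals $I$. By the Cauchy--Schwarz and Doob inequalities, there is a grid $0=t_0<\dots<t_{k^*}=T$ such that
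\[
G_k=\E\Big[\sup_{t_k\le t\le t_{k+1}}(\Ec_t/\Ec_{t_k})^2\,\Big|\,\Fc_{t_k}\Big]<\infty\quad\text{a.s.},\qquad k<k^*.
\]
Given constants $c_k$, let $\varsigma$ be the first $t_k$ with $G_k>c_k$, and let $\varsigma=T$ if there is none. Then
\[
\E\Big[1_{\{\varsigma>t_k\}}\sup_{[t_k,t_{k+1}]}\Ec^2\Big]\le c_k\,\E\big[1_{\{\varsigma\ge t_k\}}\Ec_{t_k}^2\big].
\]
By induction these quantities are finite, so $e^*1_{[0,\varsigma]}\in\Ac$.

The integrable variable $1_{\{\varsigma\ge t_k\}}\Ec_{t_k}^2$ depends only on $c_0,\dots,c_{k-1}$. Given $\epsilon>0$, we can therefore choose the $c_k$ one after another so that $\E[1_{\{\varsigma=t_k\}}(1+\Ec_{t_k}^2)]\le\epsilon/k^*$ for $k<k^*$. Then $\mathbb P(\varsigma<T)\le\epsilon$ and
\[
\E|\Ec_\varsigma-\Ec_T|^2\le2\epsilon+2\,\E\big[1_{\{\varsigma<T\}}\Ec_T^2\big],
\]
which tends to zero with $\epsilon$. Hence $e^*\in\overline\Ac$.

\smallskip
\noindent\emph{Step 4: the constraint.} We now have $\E\Ec_T^2=P_0$. Optimality of $e^*$ among its own multiples gives $\E[\Ec_T(\Ec_T-1)]=0$. So $\E\Ec_T=P_0$, and $\E X^{e^*}_T=m$ by the choice of $\xi$. Every strategy with mean $m$ satisfies $\Var X^e_T=\E(X^e_T-\xi)^2-(m-\xi)^2$. Hence $e^*$ is the unique minimizer, and $V(m)=(\xi-x_0)^2P_0(1-P_0)$, as claimed.

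\smallskip
\noindent\emph{Step 5: the case $T\ge T^*$.} For horizons $T<T^*$, Step 1 gives
\[
\|\partial_t\mathbf S_t^{-1}\|\le2\|\mathbf S_t^{-1}\|\,\varphi'(T-t),\qquad\text{and so}\qquad\|\mathbf S_0^{-1}\|\le\exp(2\varphi(T)).
\]
If $\varphi$ stayed bounded as $T\uparrow T^*<\infty$, the operators $M_T=\mathbf A\mathbf S_0\mathbf A^*$ would be uniformly coercive. Then $M_{T^*}\succ0$, which is false. Hence $P_0\le\exp(-\varphi(T))\to0$ and $V(m)\to0$ as $T\uparrow T^*$. Since the investor may stop trading, $V(m)$ is nonincreasing in $T$. So it vanishes for $T\ge T^*$. \qed

\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma~\ref{L:cons}}\label{A:cons}

Let $\mathbf k=\kappa\diag(k_i)$, which is square integrable. For $f\in H^1$,
\[
(\bK f)'=\bK f'+\mathbf k\,f(0),\qquad (\bK^*f)'=\bK^*f'-\mathbf k(T-\cdot)f(T).
\]
So $\bK$ and $\bK^*$ are compact on $H^1$. Since $M_T$ is injective, the Fredholm alternative gives $u\in H^1$.

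Test the equation $\Omega(u-2bw)+\bK(2Uw-2b\Omega u)=\one$ against $u'$. With $Q=u^\top\Omega u-4b\,u^\top\Omega w+2w^\top Uw$, we get
\[
\one^\top\big(u(T)-u(0)\big)=\tfrac12\big(Q(T)-Q(0)\big)+u(T)^\top\bK(2Uw-2b\Omega u)(T).
\]
At $T$ we have $w(T)=0$ and $\bK(2Uw-2b\Omega u)(T)=\one-\Omega u(T)$. At $0$ we have $\one=\Omega(u(0)-2bw(0))$. Substituting these relations gives \eqref{eq:cons}. \qed

\subsection{Proof of Lemma~\ref{L:cone}}\label{A:cone}

The inequality $\delta<\delta_0$ gives $\delta<\varrho$, $\delta<\nu$ and $2\delta<\nu(1+\delta^2)$. For $x\in\Cc$, the vector $\Delta'x$ is a nonnegative multiple of $(1,s)^\top$ with $|s|\le\delta$. Both entries of $F(1,s)^\top=(\nu+\varrho s,\varrho+\nu s)^\top$ are positive. We claim that
\[
\delta(\varrho+\nu s)<\varrho(\nu+\varrho s),\qquad|s|\le\delta .
\]
It suffices to check the endpoints. At $s=\delta$ the claim reads $\delta(\varrho-\varrho^2)<\nu(\varrho-\delta^2)$, which holds since $\delta<\nu$ and $\delta<\varrho$. At $s=-\delta$ it reads $\varrho(1+\varrho)\delta<\nu(\varrho+\delta^2)$, which follows from $2\varrho\delta<\varrho\nu(1+\delta^2)$.

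So there is $\gamma\in[\delta,\varrho)$ such that each of the vectors $\Delta F\Delta'x$ and $\Delta\one$ is a nonnegative multiple of some $(1,y)^\top$ with $0\le y\le\gamma$. Finally, $G^{-1}(1,y)^\top$ is a positive multiple of $(1-\varrho y,\,y-\varrho)^\top$, and $\varrho-\gamma\le(\varrho-y)/(1-\varrho y)\le\varrho$. Take $\epsilon=\varrho-\gamma$. \qed

\subsection{Proof of Lemma~\ref{L:tilt}}\label{A:tilt}

We first recall a Gaussian formula. A variable in the sum of the Wiener chaoses of order at most two can be written as
\[
\Xi=c+\int\psi^\top dZ+\frac12\sum_iq_i(\zeta_i^2-1),\qquad \zeta_i=\int v_i^\top dZ,
\]
where $(q_i,v_i)$ are the eigenvalues and an orthonormal eigenbasis of a symmetric Hilbert--Schmidt operator $Q$. Integrating over the independent variables $\zeta_i$ shows that $\E\exp\Xi<\infty$ if and only if $I-Q\succ0$. In that case $\E\exp(p\Xi)<\infty$ for some $p>1$, and
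\begin{equation}\label{eq:gauss}
\frac{\E\big[\exp(\Xi)\int f^\top dZ\big]}{\E\exp\Xi}=\big\langle f,(I-Q)^{-1}\psi\big\rangle .
\end{equation}

We apply this to
\[
\Xi=\log\Ec_\tau=-\int_0^\tau h^\top dB-\int_0^\tau\big(h^\top\lambda+\tfrac12|h|^2\big)dt .
\]
Each of $\lambda_t$, $g_t$, $u_t$ and $h_t$ is the sum of a deterministic term that is linear in $\lambda_0$ and a Wiener integral that does not depend on $\lambda_0$. So $\Xi$ has the above form, $Q$ does not depend on $\lambda_0$, and $\psi$ is linear in $\lambda_0$.

The condition $M_1\succ0$ is open in $\ell$, and the operators $M_{1-t}$ are compressions of $M_1$. Hence these four Gaussian variables depend continuously on $\ell$ in mean square, uniformly in $t$, and therefore also in fourth mean. It follows that $\Xi$ is continuous in $L^2(\mathbb P)$. By orthogonality of the chaoses, $\psi$ and $Q$ are continuous in $L^2$ and in Hilbert--Schmidt norm. The lemma follows from \eqref{eq:gauss}, with $\mu=(I-Q)^{-1}\psi$. \qed

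\end{document}
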